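# Cross-Validated Kernel Specification Tests without Sample Splitting: Validity, Selection Asymptotics, and Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2025) proved that a kernel ridge specification test tuned by cross-validation has correct size if the tuning is chosen on a separate sample and from a fixed rectangle. We remove both restrictions. A multiplier bootstrap that repeats leave-one-out cross-validation in every draw is valid on the full sample. This holds under four moments, for every configuration of the covariates, and for every tuning set in a range that reaches ridge levels $n^{-1+o(1)}$. At ridge levels of order $1/n$ it can fail. For regular designs we find the null law of the selector over the enlarged range and the exact local detection threshold of the resulting test. One explicit tuning set gives exact asymptotic size, root-$n$ consistency, and the adaptive minimax rate over Sobolev balls at the same time.

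## 1. Introduction

Let $S_i=(Y_i,X_i)$, $i\le n$, be observations with $X_i\in\mathbb R^d$, and let $\varepsilon(S;\theta)$, $\theta\in\mathbb R^q$, be a scalar residual function. Regression and instrumental variables models lead to the hypothesis
$$H_0:\quad \mathbb E[\varepsilon(S;\theta_0)\mid X]=0\quad\text{a.s., for some }\theta_0 .$$
Li (2025) tests $H_0$ by a kernel ridge regression (KRR) of orthogonalized residuals on $X$. The kernel is $\exp(-\gamma\|x-x'\|^2)$, the ridge level is $\lambda$, and $\eta=(\gamma,\lambda)$ is chosen by cross-validation (CV).

**The tuning problem.** Theorems 6–8 of that paper give the limit of the CV criterion, the limit of the selector, and bootstrap validity. They have three restrictions.

1. The observations used for tuning are withheld from the test.
2. The pair $\eta$ lies in a fixed compact rectangle with $\lambda$ bounded away from zero.
3. The selector limit assumes that a random field has a unique minimizer.

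The paper leaves open both selection without splitting and the optimality of the selector.

**Related work.** The projection and the multipliers come from Escanciano (2024). Escanciano (2026) treats high-dimensional nuisance parameters with a fixed kernel. Sang, Lin and Zhu (2026) let the ridge level vanish, but set it from the unknown smoothness and do not analyze its selection. Testing with a risk criterion goes back to Eubank and Hart (1992). Hsiao, Li and Racine (2007) use full-sample CV bandwidths in a local smoothing test. For two-sample problems, splitting is avoided by Kübler et al. (2020) and by Biggs, Schrab and Gretton (2023).

The adaptive rate of Spokoiny (1996) is attained by maximum or penalized rules designed for testing; see Horowitz and Spokoiny (2001), Baraud, Huet and Laurent (2003), and Guerre and Lavergne (2005). Adaptive kernel tests are studied by Li and Yuan (2024), Imai and Koike (2025), and Hagrass and Sriperumbudur (2026). Cai and Hu (2026) bootstrap maxima of finitely many degenerate $U$-statistics. Their anti-concentration bound grows linearly in the number of statistics unless the spectra are restricted. Here there is a continuum of statistics, and the design is arbitrary.

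**Contribution 1: validity without splitting.** Theorem 1, the main result, removes the first two restrictions. It covers the CV gain itself and, with a vanishing random tie-break, Li's two statistics. It needs no uniqueness assumption and no assumption on the law of the covariates or the kernel spectrum. The proof rests on a deterministic smoothness bound for leave-one-out smoothers (Lemma 2) and an anti-concentration bound for the optimized criterion (Lemma 5).

**Contribution 2: the selector.** Over the enlarged range the null limit of the selector is explicit (Theorem 2), so the third restriction also disappears. Extreme value limits on a logarithmic scale occur for other statistics in Fan (1996) and Armstrong and Kolesár (2018).

**Contribution 3: power.** Theorem 3 shows that ordinary CV attains the adaptive rate, and that a suitable tuning set also keeps root-$n$ consistency. The rates themselves are classical. The theorem also gives an exact detection threshold, of the kind found for normal mixtures by Hall and Stewart (2005).

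**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_P$ for the norm of $L^2(\mathbb P_X)$. The off-diagonal part of a matrix $M$ is $M^\circ$, and $\odot$ is the entrywise product. Put $\Lambda=\log\log n$ and $\delta_n=1/\log n$. The dimensions $d,q$ are fixed, the positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

**Section 2** defines the tests, **Section 3** treats estimation effects, **Section 4** states the results, and **Section 5** concludes. The proofs are in the Appendix.

## 2. Test Statistics

### 2.1 The Cross-Validation Gain

Let $\hat\varepsilon=(\varepsilon(S_i;\hat\theta))_{i\le n}$, and let the $n\times q$ matrix $\hat J$ estimate the conditional scores. Let $\hat\Pi$ project off the columns of $\hat J$, and put $y=\hat\Pi\hat\varepsilon$. With $K_\gamma$ the Gram matrix, define
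$$\ell=(n-1)\lambda,\quad N=K_\gamma/\ell,\quad R=(I+N)^{-1},\quad D=\operatorname{diag}R,\quad W=D-R,\quad A=D^{-1}W .$$
The vector of leave-one-out KRR predictions is $Ay$, so $n\,\mathrm{CV}(\eta)=\|y-Ay\|^2$. The gain over predicting zero is
$$G(\eta;y)=\|y\|^2-n\,\mathrm{CV}(\eta)=y^\top Qy,\qquad Q=A+A^\top-A^\top A .$$
We measure the size of the smoother by $F=F(\eta)=\|W\|_{\rm HS}^2$.

Fix a floor $\lambda_n\le1$ such that
$$\log(n\lambda_n)/\log\log n\to\infty. \tag{1}$$
The tuning set $\Upsilon_n$ may be any nonempty closed subset of
$$\bar\Upsilon_n=[n^{-\log n},n^{\log n}]\times[\lambda_n,n^{\log n}],$$
and it may depend on the covariates. Let $\hat\eta=(\hat\gamma,\hat\lambda)$ be any minimizer of CV over $\Upsilon_n$.

### 2.2 The Tests and Their Bootstrap

Let $V_i$ be i.i.d. multipliers, independent of the data, with mean zero, variance one and a finite fourth moment. A starred statistic is computed from $y^*=\hat\Pi(\hat\varepsilon\odot V)$ **with the tuning selected anew**. The parameter $\theta$ is not re-estimated. We write $\mathbb P^*$ for probability given the data.

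**The gain test** rejects when $\hat T>\hat c_\alpha$, where
$$\hat T=G(\hat\eta;y)_+,\qquad \hat c_\alpha=\inf\{t\ge\delta_n:\mathbb P^*(\hat T^*\le t)\ge1-\alpha\}.$$

**The projection tests** use one of the following matrices.

- (M1) $M_\eta=\lambda^{-1}(R-R^2)$ or $M_\eta=I-R$, with a constant floor $\lambda_n$. These give Li's two statistics, with $n-1$ in place of $n$.
- (M2) $M_\eta=(R-R^2)^\circ$ or $M_\eta=(I-R)^\circ$, with any floor satisfying (1).

Draw $(\omega_0,\omega_1,\omega_2)$ uniformly from $[-1,1]^3$, afresh in each bootstrap draw, and set
$$\tilde\eta=\arg\max_{\eta\in\Upsilon_n}\{G(\eta;y)+\delta_n^3(\omega_1\log\gamma-\omega_2\log\lambda)\},\qquad \tilde T=y^\top M_{\tilde\eta}\,y+\delta_n\omega_0 .$$
The tie-break changes CV by only $O(1/(n\log n))$. The test rejects when $\tilde T$ exceeds the $(1-\alpha)$-quantile $\tilde c_\alpha$ of $\tilde T^*$.

## 3. Estimation Effects

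Until Section 4.3, the covariates form an arbitrary deterministic array. Random covariates are covered by conditioning, provided the bounds below hold w.h.p.

**Assumption 1.** The $S_i$ are independent, and $\varepsilon(S_i;\theta_0)=f_n(X_i)+\xi^0_i$, where $|f_n|\le C$, $\mathbb E\xi_i^0=0$, $\sigma_i^2:=\mathbb E(\xi_i^0)^2\ge c$ and $\mathbb E(\xi^0_i)^4\le C$.

Write $f=(f_n(X_i))_{i\le n}$, so that $f=0$ under $H_0$.

**Assumption 2.** In a fixed neighborhood of $\theta_0$, the gradient $\nabla\varepsilon_i(\theta)$ of $\varepsilon(S_i;\theta)$ is $L_i$-Lipschitz, with $\sum_iL_i^2=O_p(n)$ and $\mathbb E\|\nabla\varepsilon_i(\theta_0)\|^4\le C$. The matrix $J$ with rows $\mathbb E\nabla\varepsilon_i(\theta_0)^\top$ satisfies $J^\top J\succeq cnI$. For some $\varrho\in(1/4,1/2]$,
$$\|\hat\theta-\theta_0\|+n^{-1/2}\|\hat J-J\|_{\rm HS}=O_p(n^{-\varrho}),\qquad \|(\hat J-J)^\top\xi^0\|=O_p(n^{1-2\varrho}).$$

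**Remark 1.** The conditions on $\hat J$ hold for both of Li's score estimators, given the other conditions. Let $\mathbb G(\theta)$ have rows $\nabla\varepsilon_i(\theta)^\top$.

In regression, $\mathbb G(\theta)$ is nonrandom and $\hat J=\mathbb G(\hat\theta)$. The first bound follows from the Lipschitz condition. For the second, symmetrization and Dudley's entropy bound give $\sup_{\|\theta-\theta_0\|\le t}\|(\mathbb G(\theta)-J)^\top\xi^0\|=O_p(t\sqrt n)$.

Otherwise $\hat J=P_Z\mathbb G(\hat\theta)$ for a sieve projector $P_Z$. Suppose that $P_Z$ has rank $O(n^{1-2\varrho})$ and that $\|(I-P_Z)J\|_{\rm HS}=O(n^{1/2-\varrho})$. Then $\|P_Z(\mathbb G(\hat\theta)-J)\|_{\rm HS}$, $\|P_Z\xi^0\|$ and $\|J^\top(I-P_Z)\xi^0\|$ are all $O_p(n^{1/2-\varrho})$, and both bounds follow.

Let $H$ project onto the columns of $J$, and put $\Pi=I-H$ and $\Delta=\hat\theta-\theta_0$. A *noise vector* is a vector with independent centered coordinates and uniformly bounded fourth moments.

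**Lemma 1 (Residual expansion).** *Under Assumptions 1–2,*
$$y=\Pi\Big(f+\xi^0+\sum_{k=1}^q\Delta_k\xi^k\Big)+r,\qquad y^*=\Pi\Big(\xi^{*0}+\sum_{k=1}^q\Delta_k\xi^{*k}\Big)+r^* .$$
*Here $\xi^{*0}=(f+\xi^0)\odot V$, all the $\xi$'s are noise vectors whose $i$th coordinates depend only on $(S_i,V_i)$, and*
$$\|r\|=O_p(n^{1/4-\varrho}+n^{-\varrho}\|f\|),\qquad\|r^*\|=O_p(n^{1/4-\varrho}).$$

*Proof.* See Appendix A.1.

## 4. Tuning on the Full Sample

### 4.1 The Uniform Approximation

**Proposition 1 (Gaussian coupling).** *Let Assumptions 1–2 hold. There is a constant $C_0\ge2$ such that, with $\mathcal A_n=\{\eta\in\bar\Upsilon_n:F(\eta)\le\log^{C_0}n\}$, the following hold for every $a>0$.*

*(a) If $\|f\|\le\log n$, then $y$ can be coupled with $x=\Pi(f+z)$, $z\sim\mathcal N(0,\operatorname{diag}(\sigma_i^2))$, so that w.h.p.*
$$\sup_{\mathcal A_n}\big\{|G(\eta;y)-G(\eta;x)|+|y^\top M_\eta y-x^\top M_\eta x|\big\}\le\log^{-a}n,$$
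*and both gains are below $-\log n$ on $\bar\Upsilon_n\setminus\mathcal A_n$.*

*(b) With no restriction on $\|f\|$, two bootstrap draws $(y^*,y^{**})$ can be coupled in the same sense with $(\Pi z',\Pi z'')$, where $z',z''$ are independent $\mathcal N(0,\operatorname{diag}(\sigma_i^2+f_i^2))$ vectors. This concerns the joint law of data and multipliers.*

*Proof.* See Appendix A.2.

### 4.2 Null Distribution and Size Control

**Theorem 1 (Bootstrap validity without sample splitting).** *Let $H_0$ and Assumptions 1–2 hold. For every array of covariates and every sequence $\Upsilon_n\subseteq\bar\Upsilon_n$:*

*(i) $\sup_{t\ge\delta_n}|\mathbb P^*(\hat T^*\le t)-\mathbb P(\hat T\le t)|\xrightarrow{p}0$, and*
$$\mathbb P(\hat T>\hat c_\alpha)=\min\{\alpha,\ \mathbb P(\hat T>\delta_n)\}+o(1).$$

*(ii) If $\Upsilon_n$ contains a point with $\lambda\ge c$, then $\sup_t|\mathbb P^*(\tilde T^*\le t)-\mathbb P(\tilde T\le t)|\xrightarrow{p}0$, and*
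$$\mathbb P(\tilde T>\tilde c_\alpha)\to\alpha .$$

*Proof.* See Appendix A.3.

Thus the gain test is conservative only if CV rarely prefers any fit to the zero fit. Part (ii) includes Li's statistics on any fixed rectangle, now computed from all $n$ observations.

**Remark 2 (The floor cannot be of order $1/n$).** Take the location model with Rademacher multipliers. Let the covariates be integers, all distinct except for $k$ tied pairs, where $2^{-k}<\alpha$. Use the single tuning $\gamma=n$, $\lambda=\ell/(n-1)$ with $\ell$ fixed, and put $t=1/(1+\ell)$. Then
$$G=\sum_{\text{tied pairs }\{i,j\}}\{4ty_iy_j-t^2(y_i^2+y_j^2)\}+o_p(1).$$
Let the errors have a centered two-point law with mass $1-\epsilon$ at $-1$. With probability $(1-\epsilon)^{2k}$ all the tied errors equal $-1$, and then $G=k(4t-2t^2)+o_p(1)$. On this event the bootstrap gain is lower by at least $8t-o_p(1)$ with probability $1-2^{-k}$, so the test rejects. Its limiting size can therefore be arbitrarily close to one.

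### 4.3 The Selector under the Null

**Assumption 3.** The $S_i$ are i.i.d., and $X$ has a density $p$ supported on $[0,1]^d$. Both $p$ and the conditional variance $\sigma^2(\cdot)$ are fixed, positive and Hölder continuous on the cube.

Take $\lambda_n\le n^{-1/2}$ satisfying (1), fix $\gamma_L,c_\dagger>0$, and define
$$\Upsilon^{\rm all}_n=\bar\Upsilon_n\cap\{\gamma\ge\gamma_L\},\qquad \Upsilon_n^\dagger=\Upsilon_n^{\rm all}\cap\Big\{\lambda\ge c_\dagger\gamma^{-d/4}\sqrt{\log\log(\gamma+16)}\Big\}.$$
For suitable constants and large $n$, both sets contain any given rectangle. Put
$$\kappa=\frac{\int\sigma^4p^2}{\int\sigma^2p^2},\qquad c_0^2=\Big(\frac\pi2\Big)^{d/2}\int\sigma^2p^2 .$$

**Theorem 2 (Selector under the null).** *Let $H_0$ and Assumptions 1–3 hold, and let $\Upsilon_n=\Upsilon_n^{\rm all}$. Then*
$$\left(\frac{d\log\hat\gamma}{4\log(1/\lambda_n)},\ \ \frac{\hat T}{4\kappa}-\log\frac{\log(1/\lambda_n)}{\pi\sqrt{2d}},\ \ \hat\lambda\,\hat\gamma^{d/4}\sqrt\Lambda\right)\xrightarrow{d}\Big(U,\ \mathcal G,\ \frac{c_0}{2\sqrt\kappa}\Big), \tag{2}$$
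*where $U$ is uniform on $[0,1]$ and $\mathcal G$ is an independent standard Gumbel variable. The gain test has asymptotic size $\alpha$.*

*Proof.* See Appendix A.4.

The mechanism is as follows. At large $\gamma$ the gain is approximately a quadratic function of $1/\lambda$. Maximizing it over $\lambda$ gives $2\kappa$ times the squared positive part of a studentized kernel statistic. In this range CV therefore maximizes a signal-to-noise ratio over $\gamma$.

### 4.4 The Data-Driven Test under Alternatives

We take $f_n$ orthogonal in $L^2(\mathbb P_X)$ to the conditional score. In regression this holds when $\theta_0$ is the least-squares pseudo-true value. Let $h\ne0$ be a bounded function with the same orthogonality, and let $H^s$ be the Sobolev space on the cube.

**Theorem 3 (Power).** *Let Assumptions 1–3 hold.*

*(i) Smooth alternatives. Let $s>d/4$, $B_0>0$ and $\rho_n=(\sqrt{\log\log n}/n)^{2s/(4s+d)}$. There is a constant $C_1$ such that, on either $\Upsilon_n^{\rm all}$ or $\Upsilon_n^\dagger$, the power of the gain test tends to one along every sequence with*
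$$\|f_n\|_{H^s}+\|f_n\|_\infty\le B_0,\qquad\|f_n\|_P\ge C_1\rho_n .$$

*(ii) Pitman alternatives. On $\Upsilon_n^\dagger$ the gain test has asymptotic size $\alpha$. Its power against $f_n=a_nh/\sqrt n$ tends to one whenever $a_n\to\infty$ and $a_n\le\sqrt n$. The same holds for the tests (M1) on a fixed rectangle.*

*(iii) Exact threshold. On $\Upsilon_n^{\rm all}$, with $f_n=\sqrt{\Lambda/n}\,h$,*
$$\hat T/\Lambda\xrightarrow{p}\max\{\|h\|_P^2,\,4\kappa\}.$$
*If $\|h\|_P^2<4\kappa$, then (2) still holds and the power tends to $\alpha$. If $\|h\|_P^2>4\kappa$, then $\log\hat\gamma/\log n\xrightarrow{p}0$ and the power tends to one.*

*Proof.* See Appendix A.5.

The rate in (i) is the optimal adaptive rate of Spokoiny (1996) and Horowitz and Spokoiny (2001). We prove only the upper bound.

## 5. Conclusion

Cross-validated kernel specification tests need neither a separate selection sample nor a fixed tuning rectangle, provided the bootstrap repeats the selection. The set $\Upsilon_n^\dagger$ keeps the root-$n$ consistency of a fixed kernel and adds rate adaptivity.

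Several limits remain. The results are asymptotic, concern leave-one-out CV in fixed dimension, and have not been checked by simulation. Theorem 1(ii) uses a vanishing randomization. For random scores, Assumption 2 is slightly stronger than Li's conditions in two respects: the fourth moment of the score is conditional, and its estimator converges polynomially faster than $n^{-1/4}$. Floors between those of Remark 2 and condition (1) are not settled.

## Appendix A. Proofs of the Main Results

We identify $\eta$ with $(u,v)=(\log\gamma,-\log\lambda)$. A dot denotes $\partial_u$, and $\partial$ stands for any of the identity, $\partial_u$, $\partial_v$ and $\partial_u\partial_v$. The coordinate vectors are $\mathbf e_i$.

A quantity is *polylogarithmic* if it is $O(\log^Cn)$. It is *negligible* if it is $o(\log^{-a}n)$ for every $a$, in probability when it is random. By (1), $1/\ell$ is negligible uniformly on $\bar\Upsilon_n$.

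The *Gaussian model* is $x=\Pi(f+z)$ with $z=\Sigma^{1/2}g$, where $g$ is standard normal and $\Sigma$ is diagonal with entries in $[c,C]$. For symmetric $B$, a noise vector $\xi$ and $k\ge2$, we use the standard bounds
$$\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_{\rm HS}^2,\qquad \|g^\top Bg-\operatorname{tr}B\|_{L^k}\le C(\sqrt k\|B\|_{\rm HS}+k\|B\|). \tag{3}$$

### A.1 Proof of Lemma 1

Put $\mathbb G=\mathbb G(\theta_0)$. Taylor's formula gives $\hat\varepsilon=f+\xi^0+\mathbb G\Delta+r_0$ with $|r_{0i}|\le L_i\|\Delta\|^2$. Hence $\|r_0\|+\|r_0\odot V\|=O_p(n^{1/2-2\varrho})$.

Let $E=J(J^\top J)^{-1}$, define $\hat E$ likewise from $\hat J$, and put $\hat H=I-\hat\Pi$. Then
$$\hat H-H=(\hat E-E)J^\top+\hat E(\hat J-J)^\top,$$
where $\|\hat E\|=O_p(n^{-1/2})$ and $\|\hat E-E\|=O_p(n^{-1/2-\varrho})$. Thus $\|\hat H-H\|=O_p(n^{-\varrho})$ and $\|(\hat H-H)\xi^0\|=O_p(n^{1/2-2\varrho})$.

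The fourth moment bound gives $\max_i|f_i+\xi_i^0|=O_p(n^{1/4})$. Taking the variance over $V$, we get $\|(\hat J-J)^\top\xi^{*0}\|=O_p(n^{3/4-\varrho})$. Therefore $\|(\hat H-H)\xi^{*0}\|=O_p(n^{1/4-\varrho})$.

Both $\mathbb G\Delta$ and $(\mathbb G\Delta)\odot V$ have norm $O_p(n^{1/2-\varrho})$, so replacing $\hat\Pi$ by $\Pi$ on them costs $O_p(n^{1/2-2\varrho})$. Since $\Pi J=0$, we may take $\xi^k$ to be column $k$ of $\mathbb G-J$, and $\xi^{*k}$ to be column $k$ of $\mathbb G$ multiplied entrywise by $V$. ∎

### A.2 Auxiliary Lemmas and Proof of Proposition 1

Lemma 2 is deterministic. Lemma 3 uses it to reduce $\bar\Upsilon_n$ to a net of polylogarithmic size, and Lemma 4 supplies the coupling on that net.

**Lemma 2 (Leave-one-out matrices).** *Let $\ell\ge4$. For any points of $\mathbb R^d$, with constants depending only on $d$:*

*(a) $-3\ell^{-1}I\preceq Q\preceq I$, $\ \|Q\mathbf e_i\|\le C\ell^{-1/2}$, $\ Q_{ii}=-\|A\mathbf e_i\|^2$, $\ \sqrt F\le\|A\|_{\rm HS}\le2\sqrt F$, and $\|Q\|_{\rm HS}\le C\sqrt F$.*

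*(b) $N$ has at most $16F$ eigenvalues in $[1,\infty)$. Moreover,*
$$\sqrt F\le\|N^\circ\|_{\rm HS},\quad\|N^\circ-A\|_{\rm HS}\le\|N\|\|A\|_{\rm HS},\quad\|A\|+\|Q\|\le C\|N\|,\quad\|Q-2N^\circ\|\le C\|N\|^2 .$$

*(c) If $b\ge\max(2,v)$, then $\|\partial R\|\le Cb$ and $\|\partial W\|_{\rm HS}\le Cb^{3/2}\sqrt{1+F}$.*

*Proof.* (a) We have $0\prec R\preceq I$ and $R_{ii}\ge1/(I+N)_{ii}=\ell/(\ell+1)$. Hence $\|(I-R)\mathbf e_i\|^2\le1-R_{ii}\le1/\ell$, and also $\|W\|\le1$ and $0\preceq D^{-2}-I\preceq3\ell^{-1}I$. The claims follow from the definition of $Q$ and the identity
$$Q=(I-R^2)-R(D^{-2}-I)R. \tag{4}$$

(b) Since $W\succeq\frac45I-R$, the matrix $W$ has at least as many eigenvalues above $1/4$ as $N$ has in $[1,\infty)$. This gives the count. The identity $(1+1/\ell)R=I-RN^\circ$ gives $\sqrt F\le\|N^\circ\|_{\rm HS}$. Both $I-R$ and $I-D$ lie between $0$ and $\|N\|I$, so $\|W\|\le\|N\|$. The remaining bounds follow by taking off-diagonal parts in
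$$N=A(I+N)+(D^{-1}-I). \tag{5}$$

(c) We have $\partial_vR=R^2-R$ and $(R^2)^\circ=(W^2)^\circ-DW-WD$, which settles $\partial_v$. Also $\partial_u\partial_vR=\dot RR+R\dot R-\dot R$. So it suffices to bound $\dot R=-R\dot NR$ in both norms.

*Operator norm.* Let $\chi\sim\mathcal N(0,I_d)$ and $w=(\|\chi\|^2-d)/2$. For $a\in\mathbb R^n$ put $\hat a=\sum_ja_j\exp(\mathrm i\sqrt{2\gamma}\,\chi^\top X_j)$. Then $a^\top K_\gamma a=\mathbb E|\hat a|^2$ and $a^\top\dot K_\gamma a=\mathbb E[w|\hat a|^2]$. Therefore
$$|a^\top\dot K_\gamma a|\le t\,a^\top K_\gamma a+n\|a\|^2\,\mathbb E(|w|-t)_+ .$$
For $t=Cb$ the last expectation is at most $e^{-b}/2\le\lambda/2$. Hence $|a^\top\dot Na|\le t\,a^\top R^{-1}a$, and so $\|\dot R\|\le Cb$.

*Low-rank approximation.* The series $\arcsin^2s=\sum_{k\ge1}a_ks^{2k}$ has nonnegative coefficients with sum $\pi^2/4$. For an integer $m$ define
$$\psi(x)=m\sum_{j=1}^d\sum_{k=1}^ma_k\sin^{2k}(x_j/\sqrt m),\qquad\Psi_{ij}=\psi\big(\sqrt\gamma(X_i-X_j)\big).$$
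Then $0\le\psi(x)\le\min(\|x\|^2,Cm)$, the diagonal of $\Psi$ vanishes, and $\operatorname{rank}\Psi\le d(2m+1)$.

If $\|x\|^2\le m/4$, then $\|x\|^2-\psi(x)\le Cm4^{-m}$. Otherwise $\|x\|^2e^{-\|x\|^2}\le e^{-m/8}$. Taking $m=\lceil Cb\rceil$, every entry of $\dot K_\gamma+\Psi\odot K_\gamma$ is at most $\lambda/2$ in absolute value. Thus $\|\dot N+\Psi\odot N\|_{\rm HS}\le1$.

By (5), $\Psi\odot N=\Psi\odot(A(I+N))$. Let $P$ be the spectral projector of $N$ on $[1,\infty)$. The matrix $A(I+N)P$ has rank at most $16F$, and $\|A(I+N)(I-P)\|_{\rm HS}\le4\sqrt F$. Rank is submultiplicative under $\odot$. Hence $\dot R$ is within Hilbert–Schmidt distance $Cb\sqrt F+1$ of a matrix of rank at most $CbF$. By the Eckart–Young theorem,
$$\|\dot R\|_{\rm HS}^2\le CbF\|\dot R\|^2+(Cb\sqrt F+1)^2\le Cb^3(1+F).\qquad∎$$

Let $2\le b\le\log^2n$ and $\mathcal B=\bar\Upsilon_n\cap\{|u|,|v|\le b\}$. Let $M$ be $Q$ or one of the matrices in (M1) and (M2). On $\mathcal B$,
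$$\|M\|\le C,\qquad\|\partial M\|_{\rm HS}\le b^C\sqrt{1+F},\qquad\sum_i|\partial M_{ii}|\le b^C(1+F), \tag{6}$$
and $\max_i\|M\mathbf e_i\|$ is negligible. For $Q$ and (M2) this follows from Lemma 2 and the product rule. Every term contains a factor $W$ or a derivative of it, which we bound in Hilbert–Schmidt norm. For (M1), all entries of $I-R$ and $\dot N$ are $O(1/n)$, and hence so are all entries of $\partial M$.

**Lemma 3 (Maximal inequality).** *Let $x=\Pi(f+\xi)$, where $\xi$ is a noise vector and $\|f\|\le b$. There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that, for $\eta,\eta'\in\mathcal B$ with $\|\eta-\eta'\|\le b^{-2}$,*
$$|x^\top Mx-\mathbb Ex^\top Mx|+\|Mx\|\le Zb^C\sqrt{1+F},\qquad|\mathbb Ex^\top Mx|\le b^C(1+F),$$
$$|x^\top(M_\eta-M_{\eta'})x|\le Zb^C(1+F(\eta))\|\eta-\eta'\|^{1/2},\qquad 1+F(\eta')\le C(1+F(\eta)).$$
*If the variances of $\xi$ are bounded below, then $\mathbb EG(\eta;x)\le C+\|f\|^2-cF$.*

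*Proof.* Lemma 2(c) shows that $\log(1+F)$ is $Cb^{3/2}$-Lipschitz and that $|\partial F|\le b^C(1+F)$. Thus $\bar M=M/\sqrt{1+F}$ satisfies $\|\partial\bar M\|_{\rm HS}\le b^C$.

Let $\varphi$ be $x^\top\bar Mx-\mathbb Ex^\top\bar Mx$ or the vector $\bar Mx$. In either case $\mathbb E\|\partial\varphi\|^2\le b^C$, using (3). The one-dimensional Sobolev inequality, applied in each variable, gives
$$\sup_{\mathcal B}\|\varphi\|^2+\sup_{\eta\ne\eta'}\frac{\|\varphi(\eta)-\varphi(\eta')\|^2}{\|\eta-\eta'\|}\le C\sum_\partial\int_{\mathcal B}\|\partial\varphi\|^2 .$$
The right side has expectation at most $b^C$.

With $\Sigma=\operatorname{Cov}\xi$, the mean is
$$\mathbb Ex^\top Mx=\operatorname{tr}(M\Sigma)+\operatorname{tr}\{M(\Pi\Sigma\Pi-\Sigma)\}+f^\top\Pi M\Pi f .$$
The matrix $\Pi\Sigma\Pi-\Sigma$ has rank at most $2q$ and bounded norm. By (6), the mean and its gradient are at most $b^C(1+F)$ in size. For $M=Q$, use $\operatorname{tr}(Q\Sigma)=-\|A\Sigma^{1/2}\|_{\rm HS}^2$ and $Q\preceq I$. ∎

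**Lemma 4 (Smoothing).** *Suppose that random vectors $Z,Z'$ satisfy $|\mathbb E\phi(Z)-\mathbb E\phi(Z')|\le\epsilon$ for every smooth $\phi$ whose partial derivatives of order at most three are bounded by one. Then, for $t\le1$, they can be coupled so that $\mathbb P(\|Z-Z'\|_\infty>2t)\le C\epsilon t^{-3}$.*

*Proof.* Let $E^t$ be the closed sup-norm $t$-neighborhood of a closed set $E$. Convolve its indicator with a product mollifier supported in the cube of radius $t$. The resulting function has partial derivatives of order at most three bounded by $Ct^{-3}$. Hence $\mathbb P(Z\in E)\le\mathbb P(Z'\in E^{2t})+C\epsilon t^{-3}$. By Strassen's (1965) theorem, these inequalities yield the coupling. ∎

**Proof of Proposition 1.** *Reduction to a net.* Apply Lemma 3 with $b=\log^2n$ to the vectors in Lemma 1, and to their sums and differences. By polarization, replacing $y$ by $\Pi(f+\xi^0)$, or $y^*$ by $\Pi\xi^{*0}$, changes each quadratic form by a negligible multiple of $1+F$, uniformly in $\eta$.

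For $C_0$ large, Lemma 3 then shows that w.h.p. all the gains, Gaussian or not, are below $-cF$ outside $\mathcal A_n$. On $\mathcal A_n$ the reduced forms are locally $\frac12$-Hölder with polylogarithmic constants. It therefore suffices to couple their values on a net of $\mathcal A_n$ of polylogarithmic size.

*Replacement.* For each form on the net put $B=\Pi M\Pi$. Since $H_{ii}\le C/n$, the quantity $\iota=\max_{B,i}\|B\mathbf e_i\|$ is negligible. By (6), $\sum_i|B_{ii}|$ is polylogarithmic. The diagonal part $\sum_iB_{ii}\xi_i^2$ thus has variance at most $C\iota\sum_i|B_{ii}|$, which is negligible. We replace it by its mean.

What remains is affine in each $\xi_i$, with slope $2\sum_{j\ne i}B_{ij}\xi_j+2(Bf)_i$. Now exchange the coordinates one at a time for Gaussian ones with the same variances, as in Rotar (1979). For $\phi$ as in Lemma 4, the Taylor terms of order at most two cancel. With $m$ forms, the total remainder is at most
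$$Cm^2\sum_B\sum_i\big(\|B\mathbf e_i\|^3+|(Bf)_i|^3\big)\le Cm^2\iota\sum_B\big(\|B\|_{\rm HS}^2+\|f\|^3\big).$$
This is negligible, so Lemma 4 couples the values on the net. Drawing $z$ from its conditional law given those values proves (a).

For (b), exchange the pairs $(f_i+\xi_i^0)(V_i,V_i')$ instead. They are independent over $i$ and centered, with bounded fourth moments and covariance $(\sigma_i^2+f_i^2)I_2$. The same calculation applies, without the terms $(Bf)_i$. ∎

### A.3 Proof of Theorem 1

**Lemma 5 (Tails and anti-concentration).** *In the Gaussian model with $f=0$, let $T^0=\max_{\Upsilon_n}G(\eta;x)_+$.*

*(a) $\mathbb P(G(\eta;x)>t-cF)\le Ce^{-ct}$ for all $\eta\in\bar\Upsilon_n$ and $t\ge0$.*

*(b) If $a>C_0+5$, then $\sup_{t\ge\delta_n/2}\mathbb P(|T^0-t|\le\log^{-a}n)\to0$.*

*Proof.* Write $G(\eta;x)=g^\top Bg$ with $B=\Sigma^{1/2}\Pi Q\Pi\Sigma^{1/2}$.

(a) We have $\|B\|\le C$, $\|B\|_{\rm HS}^2\le CF$ and $\operatorname{tr}B\le C-cF$. For $0<s\le1/(4\|B\|)$,
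$$\log\mathbb Ee^{sG}\le s\operatorname{tr}B+2s^2\|B\|_{\rm HS}^2 .$$
Take $s$ to be a small constant and apply Markov's inequality.

(b) Put $\epsilon=\log^{-a}n$. If $\Upsilon_n\cap\mathcal A_n$ is empty, then $T^0=0$ w.h.p. and we are done. Otherwise choose a net of this set of polylogarithmic size, with distinct matrices $B_1,\dots,B_m$. Put $G_j=g^\top B_jg$ and $T=\max_jG_j=G_{\hat\jmath}$. By Lemma 3 we can arrange that $|T_+-T^0|\le\epsilon$ w.h.p.

*A weighted density bound.* We use a divergence argument in the spirit of Nazarov (2003). Let $T_\beta=\beta^{-1}\log\sum_je^{\beta G_j}$, with weights $w_j\propto e^{\beta G_j}$ summing to one. Then
$$g^\top\nabla T_\beta=2\sum_jw_jG_j,\qquad \operatorname{div}\nabla T_\beta\ge2\sum_jw_j\operatorname{tr}B_j .$$
Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\phi'\ge1/(8\epsilon)$ on $[t-2\epsilon,t+2\epsilon]$. Gaussian integration by parts gives
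$$\mathbb E[\phi'(T_\beta)\|\nabla T_\beta\|^2]=\mathbb E[\phi(T_\beta)(g^\top\nabla T_\beta-\operatorname{div}\nabla T_\beta)]\le2\,\mathbb E\max_j|G_j-\operatorname{tr}B_j| .$$
By (3) with $k=2+\log m$, the right side is at most $C\log^{C_0+1}n$. Ties have probability zero, so letting $\beta\to\infty$ and using Fatou's lemma yields
$$\mathbb E\big[\mathbf 1\{|T-t|\le2\epsilon\}\,\|B_{\hat\jmath}g\|^2\big]\le C\epsilon\log^{C_0+1}n. \tag{7}$$

*A lower bound on the gradient.* Let $b_1\ge\dots\ge b_n\ge-C/\ell$ be the eigenvalues of $B$. Let $P$ project onto $\ker(H\Sigma^{1/2})$, which has codimension $q$. Then $PBP=P\Sigma^{1/2}Q\Sigma^{1/2}P$. Ky Fan's principle and Lemma 2(a) give
$$\sum_{i>q}b_i\le\operatorname{tr}(PBP)\le\operatorname{tr}(Q\Sigma)+C/\ell\le C/\ell .$$
Take $s=\log^3n$, so that $s/\ell\to0$. We have $1-2r+4r^2\ge3/4$ for all $r$, and $1-2r+4r^2\ge e^{-2r}$ for $r\ge-1/2$. Therefore
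$$\mathbb E\exp(s\,g^\top Bg-2s^2\|Bg\|^2)=\prod_i(1-2sb_i+4s^2b_i^2)^{-1/2}\le(4/3)^{q/2}\exp\Big(s\sum_{i>q}b_i\Big)\le C .$$
So, outside an event of probability $Cm/n$, we have $G_j\le2s\|B_jg\|^2+\log^{-2}n$ for every $j$. Outside that event, $T\ge\delta_n/4$ implies $\|B_{\hat\jmath}g\|^2\ge c\log^{-4}n$. Combining this with (7),
$$\sup_{t\ge\delta_n/2}\mathbb P(|T-t|\le2\epsilon)\le C\epsilon\log^{C_0+5}n+Cm/n\to0.\qquad∎$$

**Proof of Theorem 1(i).** Let $\Phi_n$ be the distribution function of $T^0$ for $\Sigma=\operatorname{diag}(\sigma_i^2+f_i^2)$. For later use we allow $f\ne0$ in this paragraph. Proposition 1(b) and Lemma 5(b) give, uniformly in $t\ge\delta_n$,
$$\mathbb P(\hat T^*\le t)=\Phi_n(t)+o(1),\qquad\mathbb P(\hat T^*\le t,\ \hat T^{**}\le t)=\Phi_n(t)^2+o(1).$$
These are the first two moments of $\mathbb P^*(\hat T^*\le t)$, so its variance tends to zero. This is Hoeffding's (1952) device. The jumps of $\Phi_n$ on $[\delta_n,\infty)$ tend to zero uniformly. Monotonicity and a finite grid of quantiles therefore give
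$$\sup_{t\ge\delta_n}|\mathbb P^*(\hat T^*\le t)-\Phi_n(t)|\xrightarrow{p}0. \tag{8}$$

Under $H_0$, Proposition 1(a) likewise gives $\sup_{t\ge\delta_n}|\mathbb P(\hat T\le t)-\Phi_n(t)|\to0$. Put $t_n(\beta)=\inf\{t\ge\delta_n:\Phi_n(t)\ge1-\beta\}$. Then
$$\mathbb P(\hat T>t_n(\beta))=\min\{\beta,1-\Phi_n(\delta_n)\}+o(1).$$
By (8), $t_n(\alpha+\epsilon)\le\hat c_\alpha\le t_n(\alpha-\epsilon)$ w.h.p. for each small $\epsilon>0$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 1(ii).** At a point with $\lambda\ge c$ we have $F\le C$, so the gain there is $O_p(1)$. Under the coupling of Proposition 1, both $\tilde\eta(y)$ and $\tilde\eta(x)$, computed with the same $\omega$, thus lie in $\mathcal A_n$ w.h.p.

For $\omega=(\omega_1,\omega_2)\in\mathbb R^2$, define
$$\Xi_y(\omega)=\max_{\Upsilon_n\cap\mathcal A_n}\{G(\eta;y)+\delta_n^3(\omega_1u+\omega_2v)\},$$
and define $\Xi_x$ likewise. These functions are convex, and w.h.p. they differ everywhere by at most $t=\log^{-a}n$. For almost every $\omega$ the maximizer is unique, and it equals the gradient divided by $\delta_n^3$.

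Comparing difference quotients with step $\sqrt t$ gives, for $j=1,2$,
$$|\partial_j\Xi_y(\omega)-\partial_j\Xi_x(\omega)|\le2\sqrt t+\partial_j\Xi_x(\omega+\sqrt t\,\mathbf e_j)-\partial_j\Xi_x(\omega-\sqrt t\,\mathbf e_j).$$
Since $|\partial_j\Xi_x|\le1$, the right side has average at most $C\sqrt t$ over $\omega$. Hence $\|\tilde\eta(y)-\tilde\eta(x)\|=O_p(\log^{3-a/2}n)$.

For $a$ large, Lemma 3 and Proposition 1 now give $\tilde T(y)-\tilde T(x)=o_p(\delta_n)$. The same holds jointly for two bootstrap draws. The term $\delta_n\omega_0$ gives $\tilde T(x)$ a density bounded by $1/(2\delta_n)$. The argument of part (i) therefore applies on the whole real line. ∎

### A.4 Auxiliary Lemmas and Proof of Theorem 2

Put $u_n=(4/d)\log(1/\lambda_n)$, so that $\log u_n=\Lambda+O(1)$. By (1), we can choose $w_n$ with
$$w_n/\Lambda\to\infty,\qquad w_n\le\Lambda^2,\qquad w_n=o(\log(n\lambda_n)).$$
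Lemma 6 describes the design. Lemma 7 analyzes the gain in three ranges of $u$.

**Lemma 6 (Design).** *Under Assumption 3 the following hold w.h.p.*

*(a) $\|K_\gamma\|\le C(n\gamma^{-d/2}+\log n)$ for all $\gamma\ge\gamma_L/2$.*

*(b) $\|K_\gamma^\circ\|_{\rm HS}\asymp n\gamma^{-d/4}$ for all $\gamma\in[\gamma_L/2,e^{u_n+w_n}]$.*

*(c) For $\phi\in\{1,\sigma^2\}$ and any prescribed set of polylogarithmically many $\gamma\in[e^{w_n},2e^{u_n+w_n}]$,*
$$\sum_{i\ne j}(K_\gamma)_{ij}\,\phi(X_i)\sigma^2(X_j)=n^2(\pi/\gamma)^{d/2}\Big(\int\phi\sigma^2p^2+\text{negligible}\Big).$$

*Proof.* The entries of $K_\gamma$ decrease in $\gamma$. For (a) and (b) it is therefore enough to treat a unit grid in $u$ with $O(\log n)$ points. Part (a) is Chernoff's bound for the row sums, conditionally on $X_i$.

The sums in (c), and $\|K_\gamma^\circ\|^2_{\rm HS}$ in (b), are $U$-statistics with means of order $n^2\gamma^{-d/2}$. Their relative variances are at most $C(n^{-1}+\gamma^{d/2}n^{-2})$, which is negligible in the stated range. Hölder continuity gives the mean in (c) up to a relative error $O(\gamma^{-c}+n^{-1})$. Chebyshev's inequality and a union bound finish the proof. ∎

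Let $\zeta$ be a stationary standard Gaussian process with correlation $\cosh(u/2)^{-d/2}$. It has smooth paths. Define
$$\tau=\frac{c_0\gamma^{-d/4}}{\lambda},\qquad\Gamma(\eta)=2\sqrt{2\kappa}\,\tau\zeta(u)-\tau^2=2\kappa\zeta(u)^2-\big(\tau-\sqrt{2\kappa}\,\zeta(u)\big)^2. \tag{9}$$

**Lemma 7 (Three ranges).** *Let Assumption 3 hold. Consider the Gaussian model with $\|f\|^2\le C\Lambda$ and $\max_i|\Sigma_{ii}-\sigma^2(X_i)|$ negligible. On $\Upsilon_n^{\rm all}$:*

*(a) $\sup|G|\xrightarrow{p}0$ over $\{u\ge u_n+w_n\}\cup\{v\le-w_n\}$.*

*(b) There is a coupling under which $\sup|G_+-\Gamma_+|\xrightarrow{p}0$ over $\{w_n\le u\le u_n+w_n\}$.*

*(c) $\sup G\le\|f\|^2+o_p(\Lambda)$ over $\{u\le w_n\}$.*

*Proof.* We condition on a design satisfying Lemma 6.

(a) On this set $\|N^\circ\|_{\rm HS}$ is negligible. By Lemma 2, so are $F$, $\|Q\|_{\rm HS}$ and $\mathbb E|G|$. Take a union bound over a net and apply Lemma 3.

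(b) Here $\|N^\circ\|_{\rm HS}\asymp\tau$ and $\|N\|\le\epsilon_n\tau$ with $\epsilon_n$ negligible. Lemma 2(b) gives $\sqrt F\ge c\tau/(1+\epsilon_n\tau)$. On this range of $u$ we also have $\sup(|\zeta|+|\zeta'|)=O_p(\sqrt{\log n})$. Hence w.h.p. both $G$ and $\Gamma$ are negative wherever $\tau>\log^{C_0}n$. On the remaining set $F$ is polylogarithmic, so by Lemma 3 it suffices to work on a net of polylogarithmic size.

At each net point, $\|A\|$, $\|Q\|$ and $\|A-N^\circ\|_{\rm HS}$ are negligible. Moreover,
$$\mathbb E|G(\eta;x)-G(\eta;z)|\le C(1+\|f\|^2)\|Q\|,\qquad\operatorname{Var}\|Az\|^2\le C\|A\|^2F .$$
Using Lemma 6(c), we obtain $G(\eta;x)=2z^\top N^\circ z-\tau^2$ up to an error that is negligible in $L^1$.

Write $Z_j=z^\top N^\circ z/(\sqrt{2\kappa}\,\tau)=g^\top B_jg$ at the $j$th net point, whose first coordinate is $u^{(j)}$. Then $\operatorname{tr}B_j=0$, $\|B_j\|_{\rm HS}\le C$, and $\|B_j\|$ is negligible. Since $K_\gamma\odot K_{\gamma'}=K_{\gamma+\gamma'}$, Lemma 6(c) shows that $2\operatorname{tr}(B_jB_k)$ differs negligibly from
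$$r_{jk}=\big(2\sqrt{\gamma_j\gamma_k}/(\gamma_j+\gamma_k)\big)^{d/2}=\mathbb E\,\zeta(u^{(j)})\zeta(u^{(k)}).$$
Gaussian interpolation (Nourdin and Peccati, 2012, proof of Theorem 6.1.2) gives, for $\phi$ as in Lemma 4,
$$\big|\mathbb E\phi(Z)-\mathbb E\phi\big((\zeta(u^{(j)}))_j\big)\big|\le\tfrac12\sum_{j,k}\mathbb E|2g^\top B_jB_kg-r_{jk}| .$$
This is negligible because $\operatorname{Var}(g^\top B_jB_kg)\le C\|B_j\|^2$. Lemma 4 proves (b).

(c) By Lemma 5(a), $Q\preceq I$, and a Gaussian tail bound for $z^\top\Pi Q\Pi f$, the following holds w.h.p. on any prescribed set of at most $m$ points, where $m\to\infty$:
$$G\le\|f\|^2-cF+C\log m+C\|f\|\sqrt{\log m}. \tag{10}$$
Apply (10) to a net of $\mathcal A_n$, for which $\log m\le C\Lambda$. With Lemma 3, this shows that w.h.p. $G<0$ wherever $F>C_2\Lambda$, for a large constant $C_2$.

Next we claim that w.h.p., if $u\le w_n$ and $F\le C_2\Lambda$, then $v\le C\Lambda^3$. Put $k=\lfloor16C_2\Lambda\rfloor+1$, and take $k$ collinear points in the cube with spacing $1/k$. By the Vandermonde formula, their Gram matrix has determinant
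$$\prod_{i<j}\big(1-e^{-2\gamma(j-i)/k^2}\big)\ge(c/k^2)^{k^2}.$$
Its eigenvalues are at most $k$, so the smallest is at least $\mu=e^{-Ck^3}$.

The balls of radius $t=\mu e^{-w_n}/(4k)$ around these points are disjoint. Since $nt^d=n^{1-o(1)}$, w.h.p. each contains a group of $n_0=\lceil cnt^d\rceil$ sample points. The kernel is $\sqrt\gamma$-Lipschitz in each argument. So the compression of $K_\gamma$ to the normalized indicators of these groups is at least $(n_0\mu/2)I$. The $k$th largest eigenvalue of $K_\gamma$ is therefore at least $ne^{-C\Lambda^3}$. By Lemma 2(b) it is less than $\ell$, which proves the claim.

In view of (a), it remains to treat points with $F\le C_2\Lambda$ and $|u|,|v|\le\Lambda^4$. Lemma 3 with $b=\Lambda^4$ reduces these to a net of $\Lambda^C$ points. On that net, (10) gives the assertion. ∎

**Proof of Theorem 2.** For later use we allow $\|f\|^2/\Lambda$ to converge in probability to any limit below $4\kappa$, with $\|f\|^2\le C\Lambda$. By Proposition 1, the conclusions of Lemma 7 hold for $G(\eta;y)_+$.

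We use Theorem 8.2.7 and Section 9.2 of Leadbetter, Lindgren and Rootzén (1983). Suppose a stationary standard Gaussian process has correlation $1-\nu u^2/2+o(u^2)$ at zero and $o(1/\log u)$ at infinity. Then, as $L\to\infty$,
$$\tfrac12\big(\max_{[0,L]}\zeta\big)^2-\log\frac{L\sqrt\nu}{2\pi}\xrightarrow{d}\mathcal G,$$
and for fixed $t\in(0,1)$ the normalized maxima over $[0,tL]$ and $[tL,L]$ are asymptotically independent. Here $\nu=d/8$, and $u_n\sqrt\nu/(2\pi)=\log(1/\lambda_n)/(\pi\sqrt{2d})$.

In particular, the maximum of $2\kappa\zeta_+^2$ over an interval of length proportional to $u_n$ is $(4\kappa+o_p(1))\Lambda$. Over $[0,w_n]$ and $[u_n-w_n,u_n+w_n]$ it is $o_p(\Lambda)$.

If $w_n\le u\le u_n-w_n$, every $\tau\in[1,c_0e^{dw_n/4}]$ is admissible. By (9) and Lemma 7, the maxima of the gain over $\{u\le tu_n\}$ and $\{u\ge tu_n\}$ therefore equal
$$2\kappa\max_{[0,tu_n]}\zeta_+^2+o_p(1)\qquad\text{and}\qquad2\kappa\max_{[tu_n,u_n]}\zeta_+^2+o_p(1).$$
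After the normalization in (2), they converge to $\mathcal G_1+\log t$ and $\mathcal G_2+\log(1-t)$, with $\mathcal G_1,\mathcal G_2$ independent standard Gumbel variables. The probability that the first is the larger and is at most $r$ equals $t\exp(-e^{-r})$. This gives the first two coordinates of (2).

Finally, w.h.p. $\hat\eta$ lies in the range of Lemma 7(b) and maximizes $\Gamma$ there up to $o_p(1)$. By (9), $\hat\tau=\sqrt{2\kappa}\,\zeta(\hat u)+o_p(1)$ and $2\kappa\zeta(\hat u)^2=\hat T+o_p(1)$. Hence $\hat\tau^2/\Lambda\xrightarrow{p}4\kappa$, which is the third coordinate. The size statement follows from Theorem 1(i). ∎

### A.5 Proof of Theorem 3

**Lemma 8 (Critical values).** *Under Assumptions 1–3, w.h.p. $\hat c_\alpha\le C\Lambda$ on $\Upsilon_n^{\rm all}$, and $\hat c_\alpha\le C$ on $\Upsilon_n^\dagger$. The constants depend on $f_n$ only through a bound on $\|f_n\|_\infty$.*

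*Proof.* By (8), it suffices to bound $T^0$. The first claim follows from Lemma 5(a) on a net.

For the second, put $\nu_1=\|K_{\gamma/2}\|/\ell$ and $\nu_2=\|K_{\gamma/2}^\circ\|_{\rm HS}/\ell$. Consider the strip $u-\log\gamma_L\in[j,j+1]$, where $0\le j\le C\log^2n$. Let $v_j$ be the largest value of $v$ that $\Upsilon_n^\dagger$ allows in this strip, and put $k_j=2\log(j+3)$. Lemma 6, with monotonicity in $\gamma$ beyond $u_n+w_n$, gives
$$\sqrt{k_j}\,\nu_2+k_j\nu_1\le Ce^{v-v_j}\qquad(v\le v_j).$$

Entrywise, $K_\gamma\le K_{\gamma/2}$ and $|\dot K_\gamma|\le K^\circ_{\gamma/2}$. Hence $\|N\|+\|\dot R\|\le2\nu_1$ and $\sqrt F+\|\dot R\|_{\rm HS}\le2\nu_2$. The product rule then gives $\|\partial Q\|\le C\nu_1$ and $\|\partial Q\|_{\rm HS}\le C\nu_2$.

The supremum of $|G-\mathbb EG|$ over the part $v\le v_j$ of the strip is at most $\sum_\partial\iint|\partial(G-\mathbb EG)|$, integrated over that part. By (3), its $L^{k_j}$ norm is at most a constant $C_3$. Since $\mathbb EG\le C$, Markov's inequality gives
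$$\mathbb P(T^0>C+C_3t)\le\sum_{j\ge0}(j+3)^{-2\log t}.$$
The sum tends to zero as $t\to\infty$. ∎

**A lower bound at one tuning.** Orthogonality gives $\|Hf\|=O_p(1)$. By Lemma 1, $y=f+\xi+r'$ with $\xi=\xi^0+\sum_k\Delta_k\xi^k$ and $\|r'\|=O_p(1+n^{-\varrho}\|f\|)$. At a deterministic $\eta$, second moments give
$$f^\top Q\xi=O_p(\|Q\|\|f\|),\qquad\|Q\xi\|=O_p(\sqrt F),\qquad\xi^\top Q\xi\ge-CF-O_p(\sqrt F).$$
So, if $\|f\|\xrightarrow{p}\infty$,
$$G(\eta;y)\ge f^\top Qf-CF-o_p(\|Q\|\|f\|^2)-O_p\big(\sqrt F\,(1+n^{-\varrho}\|f\|)\big). \tag{11}$$

**Part (i).** Write $\rho=\|f_n\|_P=\beta\rho_n$ with $\beta\ge C_1$, and choose $\gamma=\rho_n^{-2/s}$. Then
$$\gamma^{d/4}=(n/\sqrt\Lambda)^{d/(4s+d)}\le n^{1/2-c},\qquad n\rho^2=\beta^2\sqrt\Lambda\,\gamma^{d/4}.$$

Stein's (1970, Chapter VI) extension operator from the cube is bounded on $L^2$ and on each integer Sobolev space, hence by interpolation on $H^s$. It gives an extension $\bar f$ of $f_n$ with $\|\bar f\|_{L^2}\le C\rho$ and $\|\bar f\|_{H^s}\le CB_0$. Let $P_\gamma$ project onto frequencies of modulus at most $\sqrt\gamma$. Then
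$$\rho^2=\int f_np\,\bar f\le C\rho\,\|P_\gamma(f_np)\|_{L^2}+C\rho B_0\gamma^{-s/2}.$$
For $C_1$ large this gives $\|P_\gamma(f_np)\|_{L^2}\ge c\rho$. By Plancherel's theorem, $\mathbb Ef^\top K_\gamma^\circ f\ge cn^2\gamma^{-d/2}\rho^2$.

The variance of this $U$-statistic is at most $C\rho^2(n^3\gamma^{-d}+n^2\gamma^{-d/2})$, which is of smaller order than its squared mean. Thus w.h.p. $f^\top N^\circ f\ge c\beta^2\tau\sqrt\Lambda$, with $\tau$ as in (9). Also $\|f\|^2=n\rho^2(1+o_p(1))$.

For $\tau\le\sqrt\Lambda$, Lemmas 2 and 6 give $F\le C\tau^2$ and $\|N\|\le C\tau\gamma^{-d/4}\to0$. They also give $\|Q\|\le C\|N\|$ and $\|Q-2N^\circ\|\le C\|N\|^2$. Moreover, $n^{-\varrho}\|f\|=o_p(\beta)$. Hence (11) yields, w.h.p.,
$$G(\eta;y)\ge c\beta^2\tau\sqrt\Lambda-C\tau^2 .$$

On $\Upsilon_n^{\rm all}$ take $\tau=\sqrt\Lambda$, which gives $\hat T\ge(cC_1^2-C)\Lambda$. On $\Upsilon_n^\dagger$ take the smallest admissible $\lambda$, so that $\tau\asymp\Lambda^{-1/2}$ and $\hat T\ge cC_1^2-o(1)$. Both choices respect the floor because $\lambda_n\le n^{-1/2}$. For $C_1$ large, these bounds exceed the critical values of Lemma 8.

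**Part (ii).** For the size, follow the lower boundary of $\Upsilon_n^\dagger$ over $u\in[u_n/4,u_n/2]$. There $\tau\asymp\Lambda^{-1/2}$, and w.h.p. $\max\zeta\ge\sqrt\Lambda$. Lemma 7(b) and Proposition 1 give $\hat T\ge c$ w.h.p., so Theorem 1(i) gives size $\alpha$.

For the power, fix $\eta$, so that $F\le C$, and let $\mathcal H_\gamma$ be the reproducing kernel Hilbert space of the kernel. By (4), $Q\succeq I-R-3\ell^{-1}I$. Also
$$f^\top Rf=\min_{w\in\mathcal H_\gamma}\Big\{\sum_i(f_i-w(X_i))^2+\ell\|w\|_{\mathcal H_\gamma}^2\Big\}.$$
With (11) and the law of large numbers, this gives, for each fixed $w\in\mathcal H_\gamma$,
$$G(\eta;y)/a_n^2\ge\|h\|_P^2-\|h-w\|_P^2-\lambda\|w\|_{\mathcal H_\gamma}^2-o_p(1). \tag{12}$$
The space $\mathcal H_\gamma$ is dense in $L^2(\mathbb P_X)$, so it contains a function having positive inner product with $h$. A small multiple of that function makes the limit in (12) positive. Lemma 8 then gives power tending to one.

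Now consider (M1) on a fixed rectangle with $\gamma\in[\gamma_L,\gamma_U]$. Comparing spectral densities shows that $\gamma^{d/2}K_\gamma$ increases in the semidefinite order. Since $\|N\|\le C$, it follows that
$$cK_{\gamma_L}/n\preceq M_\eta\preceq CK_{\gamma_U}/n .$$
Lemma 1 and $\operatorname{tr}K_\gamma=n$ give $\tilde T^*=O_p(1)$, and hence $\tilde c_\alpha=O_p(1)$. They also give
$$\frac{y^\top K_{\gamma_L}y}{na_n^2}\xrightarrow{p}\mathbb E\big[h(X_1)h(X_2)e^{-\gamma_L\|X_1-X_2\|^2}\big]>0 .$$
So the power tends to one. The size is given by Theorem 1(ii).

**Part (iii).** Here $\|f\|^2/\Lambda\xrightarrow{p}\|h\|_P^2$. Apply (12) with $a_n^2=\Lambda$, choosing first $w$ close to $h$ and then $\lambda$ small. Together with Lemma 7(c), this shows that the maximal gain over $\{u\le w_n\}$ is $(\|h\|_P^2+o_p(1))\Lambda$. By Lemma 7(a), (b) and the extreme value limit above, the maximal gain over $\{u\ge w_n\}$ is $(4\kappa+o_p(1))\Lambda$. This proves the limit of $\hat T/\Lambda$.

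Since $\max_if_i^2$ is negligible, the proof of Theorem 2 applies to the Gaussian model in (8). Hence $\hat c_\alpha$, normalized as in (2), converges in probability to the $(1-\alpha)$-quantile of $\mathcal G$.

If $\|h\|_P^2<4\kappa$, then (2) was proved in Appendix A.4, and the power tends to $\alpha$. If $\|h\|_P^2>4\kappa$, then w.h.p. $\log\gamma_L\le\log\hat\gamma\le w_n$ and $\hat T>\hat c_\alpha$. ∎
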